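# Nonconvex Optimization in Hilbert Space When Evaluations Can Fail: The Optimal Price of a Fault

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theory for trust region methods with inexact evaluations assumes that each evaluation meets its tolerance, either always or with a given probability. We instead let an adversary replace any $k$ evaluations, function value and derivatives alike, by arbitrary data. Let $f\ge0$ have an $L$-Lipschitz gradient, with $f(x_0)\le D$. Let the other evaluations have function error at most $\sigma$ and relative gradient error at most a fixed $\xi<1$. We prove that in an infinite dimensional Hilbert space, for small $\varepsilon$, the worst case number of evaluations needed to reach $\|\nabla f\|\le\varepsilon$ has the exact order

$$\frac{LD}{\varepsilon^2}+k\left(1+\frac{\sqrt{L\min\{\sigma,D\}}}{\varepsilon}\right).$$

The upper bound is attained by a deterministic algorithm that uses the problem constants but not $k$. The lower bound holds for randomized algorithms. We prove the corresponding law for methods of every order, assuming sufficiently small absolute errors in the nonfaulty derivatives. If the gradient and Hessian are both Lipschitz and nonfaulty gradients are exact, then $O(\varepsilon^{-7/4}+k/\varepsilon)$ gradient evaluations suffice, with no function values.

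## 1 Introduction

When an objective function is computed by simulation, two kinds of error arise. Discretization produces errors that are always present but can be bounded. In addition, a solver may occasionally diverge, or an error estimator may be wrong, and the result then bears no relation to the objective. Such failures need not be announced, and they need not occur at random.

Carter [8] showed that trust region methods in Hilbert space tolerate large errors of the first kind. Gradients may have a large relative error, provided that function errors are a fraction of the predicted reduction. He also considered errors of the second kind. He suggested that occasional mistakes in function values could be absorbed, and observed that one bad gradient can defeat his algorithm. We ask how many arbitrary failures any algorithm can survive, and how the answer depends on the accuracy of the other evaluations.

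We answer both questions up to constant factors. For functions with a Lipschitz gradient, each failure costs on the order of $1+\sqrt{L\min\{\sigma,D\}}/\varepsilon$ evaluations. Equivalently, if $N$ is large and a sufficiently small fraction $\rho$ of $N$ evaluations fail, the smallest gradient norm that can be guaranteed has order

$$\sqrt{LD/N}+\rho\sqrt{L\min\{\sigma,D\}}.\tag{1}$$

Thus neither function noise nor a small fraction of failures limits the attainable accuracy by itself. The limit is a product of the two.

This identifies a role for function values that the usual complexity theory does not show. Without failures they are unnecessary, since optimal rates can be attained without them [12]. With failures, a method that ignores them pays a price of order $1/\varepsilon$ for each one, whatever the order of the derivatives it uses. The price is bounded exactly when the function error is at most of the order of the reduction made by one step. This is the scale prescribed in [8].

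The closest earlier work treats random failures. Bandeira, Scheinberg and Vicente [2] allow randomly failing models with exact function values. Chen, Menickelly and Scheinberg [9] also let function estimates fail with sufficiently small probability. Cao, Berahas and Scheinberg [5] prove high probability complexity bounds down to a gradient norm of order $\sqrt\sigma$. Scheinberg and Xie [18] allow gradients to fail with probability above one half, while function errors are bounded or have bounded moments. In our model the adversary chooses which evaluations fail, and a failed function value is unrestricted. The model comes from searching with lies [17], and related corruption models have been studied for convex problems [10, 16]. We know of no earlier matching bounds of this kind for nonconvex problems.

**Synopsis.** Section 2 defines the model and presents the algorithm. Section 3 proves the upper bounds for methods of every order, and Section 4 proves matching lower bounds. Section 5 gives two extensions: an algorithm that needs no Lipschitz constant when function accuracy is controllable, and an accelerated gradient method. Section 6 summarizes the results.

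## 2 Preliminaries

Let $H$ be a real Hilbert space, let $x_0\in H$, and let $p\ge1$ be an integer. We assume that $f:H\to\mathbb R$ satisfies

**A.1** $f\ge0$ on $H$ and $f(x_0)\le D$, and

**A.2** $f$ is $p$ times Fréchet differentiable, and $\nabla^pf$ is $L$-Lipschitz in the operator norm.

Fix $\varepsilon>0$ and $\sigma\in[0,\infty]$. A *call* at $x$ returns a number $\varphi$ and bounded symmetric forms $G_1,\dots,G_p$ of orders $1,\dots,p$. We identify $G_1$ with a vector $g$. The call is *sound* if

$$|\varphi-f(x)|\le\sigma\tag{2}$$

and the derivatives meet their tolerance. The case $\sigma=\infty$ means that function values are unavailable.

We treat two alternative tolerances for the derivatives. The first, for $p=1$, is the relative condition of [8],

$$\|g-\nabla f(x)\|\le\xi\|g\|,\qquad 0\le\xi<1.\tag{3}$$

The second, for any $p$, is

$$\|G_j-\nabla^jf(x)\|\le L\Delta^{p+1-j}\quad(1\le j\le p),\qquad \Delta=\Big(\frac{\varepsilon}{26L}\Big)^{1/p}.\tag{4}$$

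Exact derivatives satisfy both.

A call that is not sound is a *fault*. All answers are chosen by an adversary who sees the history and the current query, and who may commit at most $k$ faults. Repeated calls at one point count separately. A call at $x$ is *nonstationary* if $\|\nabla f(x)\|>\varepsilon$. Our bounds use the quantities

$$\omega=\frac{\varepsilon^{(p+1)/p}}{L^{1/p}},\qquad T=\frac D\omega,\qquad \bar\sigma=\min\{\sigma,D\},\qquad P=1+\Big(\frac{\bar\sigma}{\omega}\Big)^{p/(p+1)}.\tag{5}$$

Without faults the optimal complexity has order $T$ [3, 7]. We will show that each fault costs on the order of $P$ calls.

Our algorithm uses the following convention: **an answer with $\|g\|\le\varepsilon/2$ is discarded and the call is repeated.** A discarded answer to a nonstationary call is necessarily a fault. It will therefore suffice to count the retained answers.

The algorithm is built from *stages*. A stage at $x$ makes calls and produces a *record*, which includes a value $\varphi$ and a step $s$ with $\|s\|\le\Delta$. For the analysis, each stage and its record are classed as *clean* or *dirty*. Until Section 5, a stage consists of one retained answer, and it is clean if that answer is sound. We use the following properties, where $d$ is a constant multiple of $\omega$.

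**S.1** A clean stage at $x$ satisfies (2).

**S.2** If a clean stage at $x$ has step $s$, and some stage at $x+s$ is clean, then $f(x+s)\le f(x)-d$.

**S.3** From records at $x$ and $x'$ one can compute a number $E$. If both records are clean and $\|x'-x\|\le j\Delta$ with $j\ge1$, then $|E-(f(x')-f(x))|\le dj^{p+1}$.

**Algorithm 1: Trust region method with rollback.**

Given $d$ and a constant $A\ge24$, set

$$M=\max\{1,\lceil8\bar\sigma/d\rceil\},\qquad r=1+\lfloor(M/A)^{1/(p+1)}\rfloor,\qquad U_l=D-\tfrac14d(l-r).\tag{6}$$

Keep a stack of records, numbered from 1 at the bottom and initially empty. Record $l$ is *late* if $l\ge M+r$ and $\max\{\varphi_l-\sigma,0\}>U_l$.

**Repeat:**

(a) Let $n-1$ be the height of the stack. Set $x_n=x_0$ if $n\le r$, and $x_n=x_{n-1}+s_{n-1}$ otherwise. Perform a stage at $x_n$ and push its record.

(b) For $\max\{1,n-r\}\le i<n$, compute the estimate $E_{i,n}$ of $f(x_n)-f(x_i)$. If $E_{i,n}>d(n-i)^{p+1}$ for some $i$, delete records $i,\dots,n$ and return to (a).

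(c) If at least $r$ of the top $M$ records are late, delete the top $2M+2r-2$ records. If this would leave fewer than $M+r-1$ records, delete the whole stack.

**End loop.**

Some comments may help in reading the proofs.

1. The algorithm uses $L,D,\sigma,\varepsilon$ and, under (3), $\xi$. It does not use $k$. Its bounds therefore apply to every initial segment of a run, with $k$ the number of faults in that segment.

2. The algorithm never decides which record is wrong. It deletes a group only when the group must contain a definite proportion of dirty records. Cancelling incompatible items goes back to the majority algorithm of Boyer and Moore [4], and backtracking to noisy search [11].

3. Function values cannot confirm progress over many fewer than $M$ steps. Smoothness, enforced by test (b), ensures that about $M^{1/(p+1)}$ faults are needed to undo $M$ steps. The ratio of these two numbers is the price $P$.

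4. Under (3), test (b) is omitted and normalized steps take its place. Normalization has been used against random corruption in [19].

5. From (6) we have $A(r-1)^{p+1}\le M$, and hence $2r-1\le M$.

## 3 Upper Bounds

The main estimate is the following *descent property*, required whenever step (c) is reached. If $i<l$ are clean records, fewer than $r$ of the records $i,\dots,l$ are dirty, and $h=l-\max\{i,r\}\ge M$, then

$$f(x_l)\le f(x_i)-\tfrac12dh.\tag{7}$$

We first construct the stages and establish (7), and then count the deletions.

**Lemma 3.1.** Under A.2 and (4), there are stages with one retained answer that satisfy S.1–S.3 with $d=\varepsilon\Delta/13$.

*Proof.* Put $\theta=L\Delta^p=\varepsilon/26$, so that $d=2\theta\Delta$. Define the model $\psi(s)=\sum_{j=1}^pG_j[s]^j/j!$. For a sound answer, Taylor's theorem and (4) give

$$|f(x+s)-f(x)-\psi(s)|\le\theta\Delta\sum_{j=1}^{p+1}\frac{t^j}{j!}\le dt^{p+1}\qquad(\|s\|\le t\Delta,\ t\ge1),\tag{8}$$

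$$\|\nabla f(x+s)-\nabla\psi(s)\|\le\theta\sum_{j=0}^p\frac1{j!}\le3\theta\qquad(\|s\|\le\Delta).\tag{9}$$

Property S.1 is immediate, and (8) gives S.3 with $E=\psi(x'-x)$.

Let $\widetilde\psi(s)=\psi(s)+4\theta\|s\|^2/\Delta$. Choose $\|s\|\le\Delta$ such that $\widetilde\psi(s)\le0$ and either $\|s\|=\Delta$ or $\|\nabla\widetilde\psi(s)\|\le\theta$. Such a step exists by Ekeland's variational principle on the closed ball.

Suppose that the answer is sound. If $\|s\|=\Delta$, then $\psi(s)\le-2d$, and (8) gives $f(x+s)\le f(x)-d$. Otherwise (9) gives $\|\nabla f(x+s)\|\le\theta+8\theta+3\theta$. Every sound answer at $x+s$ then has $\|g\|\le13\theta=\varepsilon/2$ and is discarded, so no stage there is clean. This proves S.2. □

**Lemma 3.2.** Let S.2 and S.3 hold, and let $A=6\cdot2^{p+1}$. Then every deletion in step (b) removes a dirty record, and the descent property holds.

*Proof.* If records $i,\dots,n$ are all clean, S.2 gives $f(x_n)\le f(x_i)$. Then S.3 gives $E_{i,n}\le d(n-i)^{p+1}$, which proves the first claim.

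For the second claim, if $i<r$, replace $i$ by the largest clean index not exceeding $r$. This changes neither $x_i$ nor $h$. Consider successive clean indices $a<a+j$ between $i$ and $l$.

If $j=1$, then $a\ge r$, and $f(x_{a+1})-f(x_a)\le-d$ by S.2. If $j\ge2$, then $j\le r$. Only top segments of the stack are ever deleted, so this pair of records has passed test (b). By S.3,

$$f(x_{a+j})-f(x_a)\le2dj^{p+1}\le-dj+3dj^{p+1}.$$

A gap of length $j\ge2$ contains $j-1\ge j/2$ dirty records. The lengths of these gaps therefore sum to at most $2(r-1)$. Adding the inequalities gives

$$f(x_l)-f(x_i)\le-d(l-i)+3d\,2^{p+1}(r-1)^{p+1}\le-dh+\tfrac12dM\le-\tfrac12dh.\qquad□$$

**Lemma 3.3.** Let $p=1$ and assume A.2 and (3). Omit step (b), and set

$$\Delta=\frac{(1-\xi)\varepsilon}{2L},\qquad s=-\Delta\frac g{\|g\|},\qquad d=\tfrac12L\Delta^2,\qquad A=\frac{1024}{(1-\xi)^4}.$$

Then S.1 and the descent property hold.

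*Proof.* Property S.1 is immediate. Scale so that $L=\varepsilon=1$; then $\Delta\le1/2$ and $A=16/d^2$. Write $\gamma_a=\max\{1,\|\nabla f(x_a)\|\}$.

A sound retained answer has $2\|g\|\ge\gamma_a$, and so

$$\langle\nabla f(x_a),g\rangle/\|g\|\ge(1-\xi)\|g\|\ge\Delta\gamma_a.$$

Its step reduces $f$ by at least $\Delta^2\gamma_a-\Delta^2/2\ge d\gamma_a$. Any step increases $f$ by at most $\Delta\gamma_a+\Delta^2/2\le(1-d)\gamma_a$. Let $S$ be the sum, and $\gamma$ the maximum, of the $h$ numbers $\gamma_a$ with $\max\{i,r\}\le a<l$. Then

$$f(x_l)-f(x_i)\le-dS+(r-1)\gamma.\tag{10}$$

We claim that $S\ge\gamma\sqrt h/2$. If $\gamma\le\sqrt h$, this follows from $S\ge h$. Otherwise, since successive $\gamma_a$ differ by at most $1/2$, at least $\min\{h,\gamma\}\ge\sqrt h$ of them are at least $\gamma/2$. This proves the claim.

Finally, $r-1\le\sqrt{M/A}\le d\sqrt h/4$. Thus (10) is at most $-dS/2\le-dh/2$. □

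**Lemma 3.4.** Assume A.1, S.1 and the descent property, and suppose that every deletion in step (b) removes a dirty record. If at most $k'$ stages are dirty, then Algorithm 1 completes at most

$$\frac{4D}d+M+2r-1+k'\max\Big\{r+1,\ \frac{3M+3r-4}r\Big\}\tag{11}$$

stages.

*Proof.* Every record that survives an iteration passed test (c) when it was pushed. Hence, between iterations, any $M$ or fewer consecutive records include fewer than $r$ late ones. A record with $l>M+r+4D/d$ has $U_l<0$ and is late. The height of the stack between iterations is therefore at most $4D/d+M+2r-1$.

A deletion in (b) removes at most $r+1$ records, one of them dirty. A deletion in (c) removes at most $3M+3r-4$ records. It remains to show that at least $r$ of these are dirty.

Suppose not. Then one of the top $M$ records, say $l$, is both late and clean. By S.1 and A.1,

$$f(x_l)\ge\max\{\varphi_l-\sigma,0\}>U_l.\tag{12}$$

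If the whole stack is deleted, some record $i\le r$ is clean. Since $l\ge M+r$, (7) gives $f(x_l)\le D-d(l-r)/2\le U_l$. This contradicts (12).

Otherwise, every deleted index is at least $M+r$. Among the lowest $2r-1$ deleted records, at most $r-1$ are late and at most $r-1$ are dirty. So one of them, say $i$, is clean and not late. We have $i\le n-2M+1$ and $l\ge n-M+1$, whence $l-i\ge M$.

Since record $i$ is not late, $U_i\ge0$, and so $8\bar\sigma\le dM\le4D$. In particular $\bar\sigma=\sigma$, and $2\sigma\le dM/4$. Also $f(x_i)\le\varphi_i+\sigma\le U_i+2\sigma$. By (7),

$$f(x_l)\le U_i+2\sigma-\tfrac12d(l-i)\le U_i-\tfrac14d(l-i)=U_l,$$

which again contradicts (12). □

**Theorem 3.5.** Let $f$ satisfy A.1 and A.2, and let sound calls satisfy (2) and either (3) or (4). If there are at most $k$ faults, then Algorithm 1 makes at most

$$C(1+T+kP)\tag{13}$$

nonstationary calls in its entire run. The constant $C$ depends only on $\xi$ under (3), and only on $p$ under (4). If $\sigma\le d/8$, with $d$ as in Lemma 3.3 or Lemma 3.1 respectively, the number is at most

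$$2k+2+4D/d.\tag{14}$$

*Proof.* Lemmas 3.1–3.3 supply the hypotheses of Lemma 3.4. In both cases $d$ is a constant multiple of $\omega$. By (6), $M+r=O(1+T)$, while $r$ and $M/r$ are both $O(M^{p/(p+1)})=O(P)$.

Let $k'$ of the retained answers be faults. The number of retained answers is bounded by (11), and at most $k-k'$ discarded answers belong to nonstationary calls. This proves (13). If $\sigma\le d/8$, then $M=r=1$, and (11) gives (14). □

Since only finitely many answers are retained, the algorithm eventually remains at a point with $\|\nabla f\|\le\varepsilon$. If a bound on $k$ is known and one output is wanted, we may run for ten times (13) calls and return one of the query points uniformly at random. The output then satisfies $\|\nabla f\|\le\varepsilon$ with probability at least $0.9$.

## 4 Lower Bounds

We now show that no algorithm can even visit an approximately stationary point substantially sooner. We use one published result.

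Carmon, Duchi, Hinder and Sidford [7, Theorem 2] prove that for each $p$ there is $c_p>0$ with the following property. For any randomized algorithm with exact access to all derivatives, there is a function on a space of sufficiently large finite dimension that satisfies A.2 and $f(x_0)-\inf f\le D$, and for which, with probability at least $1/2$, all calls of index less than $c_pT$ are nonstationary.

Such a function extends to an infinite dimensional $H$ by orthogonal projection. Adding a constant so that $f(x_0)=D$ gives A.1, and simulating this shift costs one call.

**Theorem 4.1.** For each $p$ there are $c,T_0>0$ such that the following holds whenever $H$ is infinite dimensional, $T\ge T_0$ and $\sigma\in[0,\infty]$. In each case below there are a function satisfying A.1 and A.2 and an adversary whose sound answers have exact derivatives.

(i) For any $k$ and any randomized algorithm, the adversary commits at most $k$ faults, and with probability at least $1/2$ the first $\lfloor c(T+kP)\rfloor$ calls are nonstationary.

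(ii) For any $k$ and any deterministic algorithm, the adversary commits at most $k$ faults, and the first $2k+1$ calls are nonstationary.

(iii) For any $\rho\in(0,1)$ and any deterministic algorithm, the adversary commits at most $\rho n$ faults in the first $n$ calls, for every $n$, and the first $\lfloor\rho(1-\rho)^{1-cP}\rfloor$ calls are nonstationary.

*Proof.* Scale and translate so that $L=\varepsilon=1$ and $x_0=0$. Then $T=D$. We construct $m$ bounded functions, each of which slopes steadily downward except on its own set of narrow cliffs.

Fix smooth functions $\chi,\zeta:\mathbb R\to[0,1]$. Let $\chi=0$ on $(-\infty,1/3]$ and $\chi=1$ on $[2/3,\infty)$. Let $\zeta$ have compact support in $(0,1)$ and equal 1 on $[1/3,2/3]$. For an integer $m\ge2$, define

$$F(a,b)=2m\chi(a)-2a+2\zeta(a)\sin b+4\qquad(0\le a<m),\tag{15}$$

and extend $F$ with period $m$ in $a$. The extension is smooth, and $0\le F\le5m$. Also $\|\nabla^{p+1}F\|\le c_0m$, where $c_0$ depends only on $p$. For $1\le a<m$, the gradient is $(-2,0)$, all higher derivatives vanish, and $F$ does not depend on $b$.

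For $a\in[1/3,2/3]$ we have $\partial_bF=2\cos b$. Elsewhere in $[0,m)$ we have $\partial_aF=-2+2\zeta'(a)\sin b$. Hence there is $b_0>0$ such that

$$\|\nabla F(a,b)\|>1\qquad\text{whenever }|b|\le b_0.\tag{16}$$

Let $e_0,e_1,\dots$ be orthonormal and put $w=(c_0m)^{1/p}$. For $1\le j\le m$ and $\nu\ge1$, set

$$f_{j,\nu}(x)=wF\Big(\frac{\langle x,e_0\rangle}w-j,\ \frac{\langle x,e_\nu\rangle}w\Big),\qquad \Omega_j=\Big\{x:\frac{\langle x,e_0\rangle}w-j\in[0,1)+m\mathbb Z\Big\}.$$

The sets $\Omega_j$ partition $H$. Each $f_{j,\nu}$ satisfies A.2 and takes values in $[0,c_1m^{(p+1)/p}]$, where $c_1=5c_0^{1/p}$. Choose

$$m=\max\{2,\lfloor(\bar\sigma/c_1)^{p/(p+1)}\rfloor\}$$

and require $T_0\ge4c_1$. Then A.1 holds, and $m$ is within constant factors of $P$.

Define the *standard answer* at $x$ to have gradient $-2e_0$ and zero higher derivatives. If $m>2$, its value is 0, which is within $\sigma$ of every $f_{j,\nu}(x)$. If $m=2$, its value is $f_{j,\nu}(x)$ for the unique $j$ with $x\notin\Omega_j$. In both cases the standard answer is determined by $x$ alone, and it is sound for $f_{j,\nu}$ whenever $x\notin\Omega_j$.

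Run the algorithm on standard answers, and let $X_1,X_2,\dots$ be its queries. By Bessel's inequality, $\langle X_n,e_\nu\rangle\to0$ as $\nu\to\infty$. For any fixed $N$ we can therefore choose $\nu$ such that

$$\max_{n\le N}|\langle X_n,e_\nu\rangle|\le wb_0\tag{17}$$

with probability at least $3/4$, and with certainty if the algorithm is deterministic. By (16), on this event all $N$ calls are nonstationary for every $f_{j,\nu}$.

For (i) and (ii), the adversary for $f_{j,\nu}$ gives the standard answer outside $\Omega_j$ and at the first $k$ calls in $\Omega_j$. It answers later calls in $\Omega_j$ exactly. Its first $N$ answers are those of the standard run unless $\Omega_j$ contains more than $k$ of $X_1,\dots,X_N$. This happens for at most $N/(k+1)$ indices $j$.

For $N=2k+1$, at most one index is excluded, which proves (ii). For $N=\lfloor m(k+1)/4\rfloor$, some fixed $j$ is excluded with probability at most $1/4$. With (17), this gives a lower bound of order $kP$ with probability at least $1/2$. Taking the larger of this bound and that of [7] proves (i).

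For (iii), let $n_j$ be the first $n$ for which $\Omega_j$ contains more than $\rho n$ of $X_1,\dots,X_n$, with $n_j=\infty$ if there is none. Relabel so that $n_1\le\dots\le n_m$. Suppose that these are finite, and put $S_j=n_1+\dots+n_j$. Because the sets are disjoint, $n_j>\rho S_j$. Hence $S_j>S_{j-1}/(1-\rho)$, and

$$n_m>\rho(1-\rho)^{1-m}.$$

This inequality also holds if $n_m=\infty$. The adversary for the corresponding function gives standard answers to the first $\lfloor\rho(1-\rho)^{1-m}\rfloor$ calls and exact answers thereafter. □

Theorems 3.5 and 4.1 show that the optimal complexity is $\Theta(T+kP)$. It is $O(T+k)$ uniformly in $k$ if and only if $\bar\sigma=O(\omega)$. Part (ii) shows that the coefficient 2 in (14) is optimal for deterministic algorithms. Part (iii) shows that limiting the faults to a fixed fraction of every initial segment does not rescue deterministic methods without function values: they need exponentially many calls in $1/\varepsilon$.

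**Corollary 4.2.** Let $p=1$, assume (3), and let $H$ be infinite dimensional. There are $N_0,\rho_0>0$, depending only on $\xi$, with the following property. For $N\ge N_0$ and $k=\rho N\le\rho_0N$, the smallest gradient norm that can be guaranteed among $N$ query points has the order (1).

*Proof.* If $\varepsilon$ is a sufficiently large multiple of (1), then (13) is less than $N$. If $\varepsilon$ is a sufficiently small multiple, then $c(T+kP)\ge N$. In that case also $T\ge T_0$, since (1) is at most $2\sqrt{LD}$. □

## 5 Extensions to the Theory

### 5.1 Unknown Lipschitz constant

In [8] the function tolerance is tied to the predicted reduction, and $L$ is not known. In that setting a simple algorithm tolerates any fraction of faults below one half.

Let $p=1$ and choose any $\Delta_0>0$. For the $n$th call, put

$$\Delta_n=\Delta_0/\sqrt n,\qquad \tau_n=(1-\xi)\Delta_n\|g_n\|/8.$$

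In this subsection a call is sound if it satisfies (3) and its function error is at most $\tau_n$. No answers are discarded.

Keep a stack of pairs, with $(x_0,D)$ permanently at the bottom. Make the $n$th call at the point $x$ of the top pair $(x,u)$. If $\max\{\varphi_n-\tau_n,0\}\le u$, push

$$(x-\Delta_ng_n/\|g_n\|,\ u-2\tau_n),$$

taking a zero step if $g_n=0$. Otherwise pop the top pair, unless it is the bottom one.

**Theorem 5.1.** Assume A.1 and A.2 with $p=1$. If the first $N$ calls of this algorithm include at most $k$ faults and $N>2k+1$, then one of them is made at a point with

$$\|\nabla f(x)\|\le\frac{4L\Delta_0+8D/\Delta_0}{1-\xi}\cdot\frac{\sqrt N}{N-2k-1}.$$

*Proof.* Let $\varepsilon$ be the smallest gradient norm at these points, and suppose that $\varepsilon>0$. Sound calls have $\|g_n\|\ge\varepsilon/2$. Say that call $n$ is *early* if $\sqrt n<a:=2L\Delta_0/((1-\xi)\varepsilon)$. There are at most $\min\{N,a^2\}\le a\sqrt N$ early calls.

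Say that a pair $(x,u)$ is *valid* if $f(x)\le u$. A sound call at a valid pair always causes a push. Suppose that a sound call, not early, causes a push. Then $f(x)\le u+2\tau_n$, and the step reduces $f$ by at least $8\tau_n-L\Delta_n^2/2\ge4\tau_n$. So the new pair is valid.

It follows that each pop and its matching push include a faulty or early call. A failed test at the bottom pair is also a fault. The remaining calls are unmatched pushes. Each sound one lowers $u$ by at least $(1-\xi)\Delta_0\varepsilon/(8\sqrt N)$, no push raises $u$, and pushes require $u\ge0$. Therefore

$$N\le2k+2a\sqrt N+1+\frac{8D\sqrt N}{(1-\xi)\Delta_0\varepsilon}.$$

Solving for $\varepsilon$ proves the theorem. □

### 5.2 Gradient methods with a Lipschitz Hessian

Now let A.1 and A.2 hold with $p=2$, and let $\nabla f$ also be $L_1$-Lipschitz. Suppose that calls return only $(\varphi,g)$. Without faults, $O(\varepsilon^{-7/4})$ calls suffice [13]; see [20] for lower bounds. We show that acceleration is compatible with the price $P$. In this subsection a call is sound if it satisfies (2) and its gradient is **exact**.

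We use Algorithm 1, including its rule for discarding answers, with longer stages. The construction combines the nonconvexity certificates of [6], the accelerated proximal iteration of [15], and recursive regularization as in [1]. The point of the recursion is that every intermediate result can be checked from one or two gradients. Each check is repeated in proportion to the work it protects.

A *reading of strength $R$* at a point collects $2R-1$ retained answers. It returns their median value and their majority gradient, or any of the gradients if there is no majority. The reading is *false* if at least $R$ of these answers are faults. Otherwise its gradient is exact and its value satisfies (2).

For a stage at $x$, set

$$\Delta=\sqrt{\frac\varepsilon{15L}},\qquad d=\tfrac13L\Delta^3,\qquad\mu=3L\Delta,\qquad\Lambda=L_1+\mu.$$

Let $Q=\{z:\|z-x\|\le\Delta\}$ and $f_\mu(z)=f(z)+\frac\mu2\|z-x\|^2$. As in [14], we use the trapezoid rule in the form

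$$\big|f(z)-f(z')-\tfrac12\langle\nabla f(z)+\nabla f(z'),z-z'\rangle\big|\le\tfrac L{12}\|z-z'\|^3.\tag{18}$$

A *witness* is a pair of distinct points $z,z'\in Q$ with

$$\langle\nabla f(z)-\nabla f(z'),z-z'\rangle\le-2L\Delta\|z-z'\|^2.$$

If $z,z'\in Q$ do not form a witness, then (18) gives

$$f_\mu(z)-f_\mu(z')-\langle\nabla f_\mu(z'),z-z'\rangle\ge\big(\tfrac32-1-\tfrac16\big)L\Delta\|z-z'\|^2\ge0.\tag{19}$$

A *task* $(q,y,t)$ consists of a convex quadratic $q$, a point $y\in H$, and a *size* $t\in\{1,4,16,\dots\}$. Put $\lambda=2\Lambda/t^2$. A *solution* is a point $z\in Q$ and a vector $\nu$ in the normal cone of $Q$ at $z$ such that

$$\|v+\lambda(z-y)\|\le\tfrac12\lambda\|z-y\|,\qquad\text{where } v=\nabla f_\mu(z)+\nabla q(z)+\nu.\tag{20}$$

Squaring (20) shows that

$$\langle v,y-z\rangle\ge\|v\|^2/(2\lambda).\tag{21}$$

Let $B\ge4$ be a power of 4, and define $\beta$ by $B^\beta=384$. The following procedure seeks a solution or a witness.

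**Procedure 2.** Given $(q,y,t)$, repeat the following *attempt* until it succeeds.

(i) If $t=1$, take a reading of strength 1 at $y$, giving an estimate $\hat g$ of $\nabla f_\mu(y)$. Let $z$ minimize $\langle\hat g,z\rangle+q(z)+\frac\lambda2\|z-y\|^2$ on $Q$. The candidate is $z$, with $\nu=-\hat g-\nabla q(z)-\lambda(z-y)$.

(ii) If $t\ge4$, set

$$b=\min\{B,t\},\qquad m=192b,\qquad q'=q+\tfrac\lambda2\|\cdot-y\|^2,\qquad a_i=\frac i{2b^2\lambda},\qquad A_i=\sum_{j=1}^ia_j,$$

and $z_0=w_0=y$. For $i=1,\dots,m$, put $y_i=(A_{i-1}z_{i-1}+a_iw_{i-1})/A_i$. Run the task $(q',y_i,t/b)$ to obtain $z_i$ and $v_i$, and put $w_i=w_{i-1}-a_iv_i$. Finally, run $(q',z_m,t/4)$ to obtain $z_{m+1}$, $\nu_{m+1}$ and $v_{m+1}$.

If a subtask returns a witness, it becomes the candidate at once. If the returned gradients indicate a witness among $z_1,\dots,z_{m+1}$, that pair is the candidate. Otherwise the candidate is $(z_{m+1},\nu_{m+1})$.

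(iii) Take readings of strength $\lceil t^{1+\beta}\rceil$ at the one or two points of the candidate. If they confirm that it is a solution or a witness, return it with the gradients just read. Otherwise the attempt fails.

**End procedure.**

Whatever the answers, every candidate point lies in $Q$ and every $\nu$ is a normal vector.

**Lemma 5.2.** An attempt can fail only if one of its own readings, or a reading returned by one of its subtasks, is false.

*Proof.* Suppose that none of these is false. If $t=1$, the left side of (20) is $\|\nabla f_\mu(z)-\nabla f_\mu(y)\|\le\Lambda\|z-y\|$, so the attempt succeeds. If $t\ge4$ and the candidate is a witness, the readings confirm it.

In the remaining case, (19) holds among $z_1,\dots,z_{m+1}$. Let $\hat f$ be the maximum of the tangent planes of $f_\mu$ at these points. Let $\Phi=\hat f+q'$ on $Q$, and $\Phi=\infty$ elsewhere. Then $\Phi$ is $\lambda$-strongly convex, and $v_i\in\partial\Phi(z_i)$. Let $z^*$ be its minimizer, and put $R_*=\|y-z^*\|$ and

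$$V_i=A_i(\Phi(z_i)-\Phi(z^*))+\tfrac12\|w_i-z^*\|^2,\qquad V_0=\tfrac12R_*^2.$$

The first $m$ subtasks have parameter $b^2\lambda$, and $a_i^2\le A_i/(b^2\lambda)$. Convexity and (21) give

$$\begin{aligned}V_i-V_{i-1}&\le A_{i-1}\langle v_i,z_i-z_{i-1}\rangle+a_i\langle v_i,z_i-w_{i-1}\rangle+\tfrac12a_i^2\|v_i\|^2\\&=A_i\langle v_i,z_i-y_i\rangle+\tfrac12a_i^2\|v_i\|^2\le0.\end{aligned}$$

Hence $\lambda A_m\|z_m-z^*\|^2\le R_*^2$, and so $\|z_m-z^*\|\le2bR_*/m=R_*/96$.

Write $z=z_{m+1}$ and $v=v_{m+1}$. The last subtask has parameter $16\lambda$, and $\langle v,z-z^*\rangle\ge0$. By (21),

$$\frac{\|v\|^2}{32\lambda}\le\langle v,z_m-z\rangle\le\langle v,z_m-z^*\rangle\le\frac{R_*\|v\|}{96}.$$

Thus $\|v\|\le\lambda R_*/3$. Strong convexity gives $\|z-z^*\|\le R_*/3$, so $\|z-y\|\ge2R_*/3$ and $\|v\|\le\frac12\lambda\|z-y\|$. Since

$$v=\nabla f_\mu(z)+\nabla q(z)+\nu_{m+1}+\lambda(z-y),$$

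this is (20) for the original task. □

**Lemma 5.3.** A run of Procedure 2 of size $t$, finished or not, that meets $k$ faults uses at most $800t^{1+\beta}+307200Bk$ retained answers.

*Proof.* Step (iii) uses at most $6t^{1+\beta}$ answers. Define $W(1)=2$ and

$$W(t)=192b\,W(t/b)+W(t/4)+6t^{1+\beta}.$$

We have $W(t)\le800t^{1+\beta}$ by induction. Indeed, the first term is $384t$ if $t\le B$, and is at most $192\cdot800B^{-\beta}t^{1+\beta}=400t^{1+\beta}$ otherwise. The second term is at most $200t^{1+\beta}$.

A second induction shows that the number of answers is at most $W(t)$ plus the sum of $W(t')$ over all failed attempts in the recursion, where $t'$ is the size of the attempt.

Charge each failed attempt to a false reading given by Lemma 5.2. No reading is charged twice, because the readings of a failed attempt are not returned to its parent. The charged reading contains at least

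$$(t'/B)^{1+\beta}=\frac{(t')^{1+\beta}}{384B}\ge\frac{W(t')}{307200B}$$

faults. Summing proves the lemma. □

**Theorem 5.4.** Under the assumptions of this subsection, let $\kappa=1+L_1/\sqrt{L\varepsilon}$, and define $T$ and $P$ by (5) with $p=2$. For every $B\ge4$ there is a deterministic algorithm, independent of $k$, that makes at most

$$C\Big((1+T)\,\kappa^{1/2+3/\ln B}+(B+P)k\Big)\tag{22}$$

nonstationary calls, where $C$ is an absolute constant.

*Proof.* Round $B$ up to a power of 4. Let $t$ be the smallest size with $\lambda=2\Lambda/t^2\le\mu$. Then $t^{1+\beta}=O(\kappa^{1/2+3/\ln B})$.

A stage at $x$ takes a reading $(\varphi,g)$ of strength $\lceil t^{1+\beta}\rceil$ and runs the task $(0,x,t)$. The stage is clean if neither this reading nor a reading returned by the task is false. Property S.1 holds, and (18) gives S.3. We now define the step and verify S.2 for a clean stage.

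Suppose first that the task returns a witness, or returns a point $z$ for which the readings indicate that $(x,z)$ is a witness. Let $e$ be a unit vector along the pair with $\langle g,e\rangle\le0$, and take $s=\Delta e$. At some point of $Q$, the second derivative of $f$ along $e$ is at most $-2L\Delta$. Hence $\langle\nabla^2f(x)e,e\rangle\le-L\Delta$, and

$$f(x+s)-f(x)\le-\tfrac12L\Delta^3+\tfrac16L\Delta^3=-d.$$

Otherwise take $s=z-x$. If $\|s\|<\Delta$, then $\nu=0$, and (20) gives $\|\nabla f(z)\|\le\frac52\mu\Delta=\varepsilon/2$. No stage at $z$ is then clean. If $\|s\|=\Delta$, then $\nu$ is a nonnegative multiple of $s$, and (20) gives $\langle\nabla f_\mu(z),x-z\rangle\ge0$. By (19), $f(z)\le f(x)-\mu\Delta^2/2\le f(x)-d$. This proves S.2.

At most $k/t^{1+\beta}$ stages are dirty. By Lemmas 3.2 and 3.4, Algorithm 1 begins $O(1+T+Pk/t^{1+\beta})$ stages. Lemma 5.3 now bounds the retained answers by (22). At most $k$ nonstationary calls have discarded answers. □

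Fix $L$, $L_1$ and $D$, and let $\varepsilon\to0$. Without function values, the choice $B=\max\{4,\kappa\}$ gives $O(\varepsilon^{-7/4}+k/\varepsilon)$ calls. If $\sigma=O(\varepsilon^{3/2})$, a large constant $B$ gives $O(\varepsilon^{-7/4-\eta}+k)$ calls for any fixed $\eta>0$. We do not know whether the loss $\eta$ is necessary.

For $p=2$, the functions built from (15) have Hessians of norm $O(\sqrt{PL\varepsilon})$ in the original units. Under the hypotheses of Theorem 4.1, the term $Pk$ in (22) is therefore optimal whenever $L_1$ exceeds a sufficiently large multiple of $\sqrt{PL\varepsilon}$.

## 6 Summary

For methods of order $p$ in an infinite dimensional Hilbert space, with known problem constants and sufficiently small $\varepsilon$, the optimal number of evaluations in the presence of $k$ arbitrary faults is

$$\Theta\left(\frac{DL^{1/p}}{\varepsilon^{(p+1)/p}}+k\Big(1+\frac{L^{1/(p+1)}\min\{\sigma,D\}^{p/(p+1)}}\varepsilon\Big)\right).$$

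This holds when sound derivatives satisfy (4), and for $p=1$ under the relative condition (3) with any fixed $\xi<1$. When function errors are a small enough fraction of the reduction made by one step, each fault costs two evaluations, and no deterministic algorithm improves this coefficient. Without function values, each fault costs on the order of $1/\varepsilon$ evaluations, for every $p$.

With controllable function accuracy, a first order method tolerates any fraction of faults below one half without knowing $L$. With a Lipschitz gradient and Hessian and exact sound gradients, the accelerated exponent $7/4$ is retained up to an arbitrarily small loss, at a price of order $P$ per fault. Whether the full bound (13) can be attained without knowing $L$ and $\sigma$ remains open.
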